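# Symbolic Regression on Two Observations is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression (SR) searches for a formula that fits given data. Virgolin and Pissis proved SR NP-hard using only addition and one observation, or two observations when constants are allowed. We ask how hard such a small data set can be once multiplication is allowed too. We show that no algorithm decides whether a formula built from $+$ and $\times$ fits two observations, even when the feature values are fixed positive rationals and only the two labels vary. Equivalently, some finitely generated subsemiring of $\mathbb Q_{>0}^2$ has an undecidable membership problem. On positive rational data, $\{+,\times\}$ is the only one of the fifteen sets of arithmetic operations for which exact fitting is undecidable. We also show that exact fitting with $\{+,\times\}$ is NP-complete on natural numbers, and that on integers it is equivalent to solving purely exponential Diophantine equations.

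## 1 Introduction

In symbolic regression (SR), one receives a table of measurements and a list of operations, and looks for a formula that reproduces the last column from the others. For example, the rows $(2,3\mid 8)$ and $(1,5\mid 6)$ are reproduced by $x_1\times x_2+x_1$.

Virgolin and Pissis (2022) proved that SR is NP-hard. Their instances have very few rows: one in their theorem, and two in its corollary on constants. Their only operation is $+$, so each instance is an integer program. What happens to these small instances when $\times$ is allowed as well?

One might expect little to change. Every formula expands into a sum of monomials, so the task is still an unbounded subset sum problem, now with monomials as items. On positive data nothing cancels, and two observations impose only two linear equations on the multiplicities.

We prove that these two equations can force a formula to spell out the whole computation of a Turing machine. The difficulty depends on the numbers in the table:

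| Data | Exact fitting with $\{+,\times\}$ |
|---|---|
| Natural numbers | NP-complete (Theorem 3a) |
| Integers | Equivalent to purely exponential Diophantine equations (Theorem 3b) |
| Positive rationals | Undecidable with two observations (Theorem 1) |

It follows that one cannot even decide whether an optimal SR model exists (Corollary 1). Every other set of arithmetic operations gives a decidable fitting problem on positive rationals (Theorem 2).

## 2 Background: Existing hardness results

The closest work is that of Virgolin and Pissis (2022), who reduce from unbounded subset sum. Song et al. (2024) argue NP-hardness for richer expressions, using Steiner arborescences in a graph with a limited number of levels. Richardson (1968) proved undecidability results for expressions involving functions such as $\sin$ and $\exp$. Those concern a given expression on infinitely many inputs, whereas in our problem every candidate can be tested exactly.

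In algebra, Narendran (1996) proved that systems of linear equations over $\mathbb N[X]$ are undecidable; see Dong (2022) for a decidable case. Lohrey and Steinberg (2009) proved that subsemimodule membership is undecidable in free modules over the group ring of $\mathbb Z^2$. Both undecidability results prescribe polynomial identities, and hence infinitely many coefficients. Here only two rational numbers are prescribed.

Two ingredients of our proof have precedents. Recovering the digits of a number in a rational base by congruences and size estimates appears in Akiyama et al. (2008) and in the work of Boker et al. (2015) on discounted sums. The idea that linking position $j$ to a fixed multiple of $j$ yields undecidability goes back to Robinson (1958). The new step is to enforce such links with two numerical equations, although the formula may contain any monomial.

Purely exponential equations include the $S$-unit equations over $\mathbb Q$. To our knowledge, no general algorithm for them has been published. Karimov et al. (2024) handle linear equations in powers of two bases. Dong and Shafrir (2025) discuss the general case and prove an equivalence, for a problem about modules, in the spirit of our Theorem 3b.

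## 3 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$. The first two definitions follow Virgolin and Pissis (2022).

**Definition 1.** *Search space*

For a nonempty set $\mathcal O\subseteq\{+,-,\times,\div\}$, the search space $\mathcal F_{\mathcal O}$ consists of all functions obtained from the variables $x_1,\dots,x_d$ by composing operations in $\mathcal O$.

In particular, $\mathcal F_{\{+,\times\}}$ consists of the nonzero polynomials with coefficients in $\mathbb N$ and no constant term. We regard a polynomial over $\mathbb N$ as a multiset of monomials, called its *terms*. Thus $2x_1+x_1x_2$ has three terms.

**Definition 2.** *SR problem and exact fitting*

Given observations $(\mathbf x_i,y_i)\in\mathbb Q^d\times\mathbb Q$ for $i=1,\dots,n$, the SR problem asks for an $f\in\mathcal F_{\mathcal O}$ of minimum loss. Exact fitting asks whether some $f\in\mathcal F_{\mathcal O}$ satisfies $f(\mathbf x_i)=y_i$ for all $i$.

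Numbers are written in binary, and a formula may not divide by zero on an observation. The loss can be any continuous nonnegative function that vanishes exactly when the predictions equal the labels, such as the mean squared error.

Exact fitting is the problem SR-Dec of Virgolin and Pissis with threshold $\epsilon=0$. Their search space, like ours, has no size limit. They place SR-Dec in NP under the assumption that candidates can be evaluated in polynomial time. Our results show how much this assumption excludes, and leave their NP-hardness theorem intact.

We will use the following model of computation.

**Definition 3.** *Queue machine*

A queue machine has a finite alphabet $\Sigma$ containing a blank $\square$, a finite set of states $Q$ containing $q_{\rm start}\ne q_{\rm halt}$, and a map
$$\delta:(Q\setminus\{q_{\rm halt}\})\times\Sigma\to Q\times\Sigma^3,\qquad \delta(q,\square)=(q,\square\square\square).$$
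It begins in $q_{\rm start}$ with a nonempty word in its queue. In state $q\neq q_{\rm halt}$ it removes the first letter $a$, appends $\beta$, and enters $q'$, where $\delta(q,a)=(q',\beta)$. Elements of $\Sigma^3$ are called *blocks*.

Blanks only delay the machine, so inserting them does not affect halting.

A queue machine can simulate any Turing machine in the usual way. The queue holds the tape cells, with the head and state marked in one of them, followed by a separator. The control remembers the last two cells read, initially two empty tape cells. On reading a cell, it writes the next content of the preceding cell. On reading the separator, it writes the next contents of the last cell and of one further cell, writes the separator, and resets its memory. Shorter outputs are padded with blanks. It halts on reading a cell marked with a halting state.

We may therefore fix a queue machine $M$ whose halting problem is complete for the computably enumerable sets.

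## 4 The results

We begin with the main result. A rational is *dyadic* if it lies in $\mathbb Z[1/2]$.

**Theorem 1.** *There are $d\in\mathbb N$ and two points $\mathbf x_1,\mathbf x_2\in(0,2)^d$ with dyadic coordinates for which the following problem is undecidable. Given dyadic $y_1,y_2\in(0,2)$, is there an $f\in\mathcal F_{\{+,\times\}}$ with $f(\mathbf x_1)=y_1$ and $f(\mathbf x_2)=y_2$? The problem is complete for the computably enumerable sets.*

*Proof.* The YES instances can be enumerated by trying all formulas. We reduce from the halting problem of $M$. Each observation will force the terms of $f$ to form a walk in a finite graph, and a counting argument will then align the two walks.

**Step 1: One number forces a walk.** Let $G$ be a finite directed multigraph with a start vertex $s_0$ and an end vertex $\bot\ne s_0$ that has no outgoing edges. Each edge $e$ has a length $|e|\in\{1,2\}$.

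Choose an odd integer $p$ larger than the number of vertices, and choose $b$ so that
$$t=p/2^b\le 1/8.$$
Reduction modulo $p$ is a ring homomorphism $\mathbb Z[1/2]\to\mathbb Z/p\mathbb Z$, and it sends $t$ to $0$.

Put $\eta_\bot=0$. Give every other vertex $s$ a dyadic number $\eta_s\in[7/4,2)$, so that their residues modulo $p$ are distinct and differ from $0$ and $1$. This is possible because the interval contains $2^{b-2}\ge p$ consecutive multiples of $2^{-b}$. For an edge $e$ from $s$ to $s'$, put
$$\zeta_e=\eta_s-t^{|e|}\eta_{s'}.$$
Then $3/2<\zeta_e<2$ and $\zeta_e\equiv\eta_s\pmod p$.

An *item* is a pair $(h,E)$, where $h\in\mathbb N$ is its *level* and $E$ is a finite, possibly empty, multiset of edges. Its *value* is $t^h\prod_{e\in E}\zeta_e$. The items of a walk $e_0,\dots,e_{r-1}$ are $(h_i,\{e_i\})$, where $h_i=\sum_{j<i}|e_j|$. If the walk goes from $s$ to $s'$, their values telescope:
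$$\sum_{i<r}t^{h_i}\zeta_{e_i}=\eta_s-t^{h_r}\eta_{s'}.\tag{1}$$

**Claim 1.** *A finite multiset of items has total value $\eta_{s_0}$ if and only if it consists of the items of a walk from $s_0$ to $\bot$.*

Sufficiency is Eq. (1). For necessity, we prove a stronger statement by induction on the number of items: if the total is $t^h\eta_s$, then the items are those of a walk from $s$ to $\bot$, with all levels increased by $h$.

If $s=\bot$, the total is zero and there are no items. Otherwise the total lies strictly between $0$ and $2t^h$. An item of level below $h$ has value at least $8t^h$, so there is none. Dividing by $t^h$ therefore gives an equation in $\mathbb Z[1/2]$, in which the items of level above $h$ vanish modulo $p$.

Since $\eta_s\not\equiv0$, some item $(h,E)$ occurs. Since $\eta_s<2$, it is the only item of level $h$. Since $(3/2)^2>2$, we have $|E|\le1$. Moreover,
$$\prod_{e\in E}\zeta_e\equiv\eta_s\pmod p.$$
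As $\eta_s\not\equiv1$, we get $E=\{e\}$. As the residues of the vertices are distinct, $e$ leaves $s$. Removing this item leaves the total $t^{h+|e|}\eta_{s'}$, where $s'$ is the head of $e$. The induction hypothesis proves the claim.

**Step 2: Two graphs describe a computation.** A *transition* is a tuple $(q,a,\beta,q')$ with $\delta(q,a)=(q',\beta)$. To supply the input, we add a new state $q_{\rm load}$ and all transitions $(q_{\rm load},a,\beta,q')$ with $a\in\Sigma$, $\beta\in\Sigma^3$ and $q'\in\{q_{\rm load},q_{\rm start}\}$.

A *closed run* is a sequence of transitions $(q_j,a_j,\beta_j,q_{j+1})$, $0\le j<N$, with $q_0=q_{\rm load}$ and $q_N=q_{\rm halt}$, such that $a_0\cdots a_{N-1}$ is a prefix of $\beta_0\cdots\beta_{N-1}$. In other words, a closed run reads what it writes. We name the remaining letters by
$$\beta_0\cdots\beta_{N-1}=a_0a_1\cdots a_{3N-1}.\tag{2}$$

We build two graphs whose edges carry a *symbol*, which is either a letter or a block.

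The vertices of $G_1$ are $\bot$ and the words over $\Sigma$ of length at most three. It starts at the empty word $\lambda$. For all blocks $\beta$, letters $a$, and words $\sigma$ of length one or two, it has these edges:

| From | To | Symbol | Length |
|---|---|---|---|
| $\lambda$ | $\beta$ | $\beta$ | 1 |
| $a\sigma$ | $\sigma$ | $a$ | 2 |
| $a$ | $\lambda$ | $a$ | 1 |
| $a$ | $\bot$ | $a$ | 1 |

Its walks from $\lambda$ to $\bot$ carry exactly the sequences
$$\beta_0,a_0,a_1,a_2,\ \beta_1,a_3,a_4,a_5,\ \dots,\ a_{3N-1}$$
that satisfy Eq. (2), with $N\ge1$. In such a walk, $\beta_j$ has level $6j$ and $a_i$ has level $2i+1$.

The vertices of $G_2$ are $\bot$, the states, and the pairs $(a,q)$ of a letter and a state. It starts at $q_{\rm load}$ and has these edges:

| From | To | Symbol | Length | One edge for each |
|---|---|---|---|---|
| $q$ | $(a,q')$ | $\beta$ | 1 | transition $(q,a,\beta,q')$ |
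| $(a,q)$ | $q$ | $a$ | 1 | $a$ and $q\ne q_{\rm halt}$ |
| $(a,q_{\rm halt})$ | $q_{\rm halt}$ | $a$ | 2 | $a$ |
| $q_{\rm halt}$ | $q_{\rm halt}$ | $a$ | 2 | $a$ |
| $q_{\rm halt}$ | $\bot$ | $a$ | 1 | $a$ |

Its walks from $q_{\rm load}$ to $\bot$ carry exactly the sequences
$$\beta'_0,a'_0,\ \dots,\ \beta'_{N'-1},a'_{N'-1},\quad a'_{N'},\dots,a'_{L-1}$$
with $L>N'$ for which transitions $(q_j,a'_j,\beta'_j,q_{j+1})$, $j<N'$, lead from $q_{\rm load}$ to $q_{\rm halt}$. In such a walk, $\beta'_j$ has level $2j$ and $a'_i$ has level $2i+1$.

**Step 3: The two observations.** Apply Step 1 to both graphs with the same $p$ and $t$. Let $Y_1,Y_2$ be the numbers given to their start vertices.

The variables are $v$, $w$, and one *selector* $z_{e,e'}$ for each edge $e$ of $G_1$ and edge $e'$ of $G_2$ that carry the same symbol. Their values are:

| | $v$ | $w$ | $z_{e,e'}$ for a block | $z_{e,e'}$ for a letter |
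|---|---|---|---|---|
| $\mathbf x_1$ | $t^2$ | $t^6$ | $\zeta_e$ | $t\zeta_e$ |
| $\mathbf x_2$ | $t^2$ | $t^2$ | $\zeta_{e'}$ | $t\zeta_{e'}$ |

All these values are dyadic, lie in $(0,2)$, and depend only on $M$.

A closed run $R$ of length $N$ determines a walk to $\bot$ in each graph, carrying its $N$ blocks and the $3N$ letters of Eq. (2). Let $A_i$ be the selector of the two edges that carry the $i$th letter, and $B_j$ the selector of the two edges that carry the $j$th block. Define
$$F_R=\sum_{i<3N}A_iv^i+\sum_{j<N}B_jw^j.\tag{3}$$

**Claim 2.** *A polynomial $F$ over $\mathbb N$, possibly with a constant term, satisfies $F(\mathbf x_1)=Y_1$ and $F(\mathbf x_2)=Y_2$ if and only if $F=F_R$ for a closed run $R$.*

Substituting either row of the table turns each term of $F$ into an item of the corresponding graph. The terms of $F_R$ become exactly the items of its two walks, which proves sufficiency.

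Conversely, suppose that $F$ takes the required values. By Claim 1, its terms correspond bijectively to the steps of a walk to $\bot$ in $G_1$, and also to the steps of such a walk in $G_2$. We name their symbols as in Step 2.

Each term thus has exactly one selector factor, and is of the form $z_{e,e'}v^\alpha w^\gamma$. It carries the same symbol in both walks. Counting block terms and letter terms gives $N'=N$ and $L=3N$. For each term, put
$$k=\alpha+3\gamma,\qquad \ell=\alpha+\gamma.$$
Its two levels are $2k$ and $2\ell$ for a block, and $2k+1$ and $2\ell+1$ for a letter. Since exponents are nonnegative,
$$\ell\le k\le3\ell.\tag{4}$$

Over the letter terms, each of $k$ and $\ell$ takes the values $0,\dots,3N-1$ once. Hence $\sum(k-\ell)=0$, and Eq. (4) forces $k=\ell$ in every such term. Therefore $\gamma=0$ in these terms, and $a'_i=a_i$ for all $i$.

Over the block terms, $k$ takes the values $0,3,\dots,3(N-1)$ once and $\ell$ takes the values $0,\dots,N-1$ once. Hence $\sum(3\ell-k)=0$, and Eq. (4) forces $k=3\ell$ in every such term. Therefore $\alpha=0$ in these terms, and $\beta'_j=\beta_j$ for all $j$.

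The transitions of the second walk thus satisfy Eq. (2). They form a closed run $R$, and $F=F_R$. This proves the claim.

**Step 4: The labels encode the input.** Let $u$ be an input of $M$ of length $m\ge1$. Cut the word $\square^m u\,\square^m$ into blocks $\beta_0,\dots,\beta_{m-1}$. For $j<m$, let
$$\tau_j=(q_{\rm load},\square,\beta_j,q_{j+1}),$$
where $q_m=q_{\rm start}$ and the earlier states are $q_{\rm load}$.

Consider a closed run that begins with $\tau_0,\dots,\tau_{m-1}$. We have $a_m\cdots a_{3m-1}=u\square^m$. By induction on $j\ge m$, its $j$th transition is the step of $M$ in state $q_j$ with queue $a_j\cdots a_{3j-1}$. So $M$ halts on $u\square^m$. Conversely, a halting computation on $u\square^m$, preceded by $\tau_0,\dots,\tau_{m-1}$, is a closed run. Such a run therefore exists if and only if $M$ halts on $u$.

Block selectors correspond bijectively to transitions. Writing $z_\tau$ for the selector of $\tau$, set
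$$g_u=\sum_{j<m}z_{\tau_j}w^j,\qquad y_i(u)=Y_i-g_u(\mathbf x_i)\quad(i=1,2).$$
These labels are dyadic and computable from $u$. In each graph, the terms of $g_u$ give some of the items of a walk that leaves the start vertex and has not reached $\bot$. By Eq. (1), the labels lie in $(0,2)$.

Suppose that $f$ fits these labels. By Claim 2, $f+g_u=F_R$ for a closed run $R$. As $f$ has nonnegative coefficients, every term of $g_u$ occurs in $F_R$. By Eq. (3), $R$ begins with $\tau_0,\dots,\tau_{m-1}$, so $M$ halts on $u$.

Conversely, suppose that $M$ halts on $u$, and let $R$ be the corresponding closed run. Then $F_R-g_u$ is a nonzero polynomial over $\mathbb N$ without constant term, and it fits the labels. ∎

Claim 2 covers all polynomials over $\mathbb N$. Hence Theorem 1 still holds when any natural numbers are available as constants. With arbitrary real constants, polynomial interpolation fits every consistent data set.

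The SR problem is usually written as an $\arg\min$, which presumes that a best model exists. We next show that this presumption cannot be checked.

**Corollary 1.** *For $\mathcal O=\{+,\times\}$ and the two points of Theorem 1:*

1. *It is undecidable from the labels whether a model of minimum loss exists.*
2. *No algorithm halts on all labels and returns a model of minimum loss whenever one exists.*
3. *No computable function of the labels bounds the size of the smallest exact fit, as a tree or as a directed acyclic graph.*

*Proof.* Suppose that $M$ does not halt on $u$. Its computation, preceded by $\tau_0,\dots,\tau_{m-1}$, defines an infinite walk in each graph, and Eq. (3) becomes an infinite series. By Eq. (1), this series converges to $Y_i$ at $\mathbf x_i$. Subtracting $g_u$ from long partial sums gives models whose loss tends to zero. By the proof of Theorem 1, no model has loss zero.

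The infimum of the loss is thus zero for every $u$, and it is attained exactly when $M$ halts on $u$. This proves the first statement. An algorithm as in the second would decide halting, by testing whether its output fits exactly. A bound as in the third would decide halting by exhaustive search. ∎

One might suspect that adding operations can only make matters worse. In fact, every change to the set of arithmetic operations restores decidability.

**Theorem 2.** *Let $\emptyset\ne\mathcal O\subseteq\{+,-,\times,\div\}$. On positive rational data with any number of observations, exact fitting is decidable if and only if $\mathcal O\ne\{+,\times\}$.*

*Proof.* Theorem 1 covers $\{+,\times\}$. For the other sets, we reject conflicting observations and merge equal ones, so that the points $\mathbf x_i$ are distinct. Subtraction generates $0=x_1-x_1$ and $a+b=a-(0-b)$. Likewise, division generates $1$ and products of positive functions.

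*Case 1: $\mathcal O\subseteq\{+,-\}$ or $\mathcal O\subseteq\{\times,\div\}$.* The models are $\sum_j m_jx_j$ or $\prod_jx_j^{m_j}$, respectively. Here $\mathbf m$ ranges over $\mathbb Z^d$ if the inverse operation is present, and over $\mathbb N^d\setminus\{0\}$ otherwise. Fitting a sum is an integer linear program. So is fitting a product, once the data are factored into primes.

*Case 2: $\mathcal O$ contains $\div$ and at least one of $+,-$.* Every quotient of two nonzero polynomials over $\mathbb N$ is available. We show that a fit always exists. Consider the form
$$H(s,\mathbf x)=\sum_i y_i\prod_{k\ne i}\frac{\|\mathbf x-s\mathbf x_k\|^2}{\|\mathbf x_i-\mathbf x_k\|^2},$$
which satisfies $H(1,\mathbf x_i)=y_i$. If $(s,\mathbf x)\neq0$, at most one of the vectors $\mathbf x-s\mathbf x_k$ vanishes, so $H(s,\mathbf x)>0$.

Pólya's theorem states that a form which is positive on the nonnegative orthant minus the origin has nonnegative coefficients after multiplication by a sufficiently high power of the sum of its variables (Hardy et al., 1952, Theorem 56). Setting $s=1$ and clearing denominators, we obtain $H(1,\mathbf x)$ as a quotient of the required kind.

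*Case 3: $\mathcal O=\{-,\times\}$ or $\{+,-,\times\}$.* The models are the integer polynomials without constant term. After adding the observation $(\mathbf 0,0)$, we may search all of $\mathbb Z[x_1,\dots,x_d]$.

Compute a rational interpolant $g/D$, with $g$ an integer polynomial and $D$ a positive integer. Let $I$ be the ideal of integer polynomials that vanish at all the points. An integer polynomial $f$ fits exactly when $g-Df\in I$. So a fit exists exactly when $g\in I+(D)$. Gröbner bases over $\mathbb Z$ compute the contraction of an ideal of $\mathbb Q[x_1,\dots,x_d]$ to $\mathbb Z[x_1,\dots,x_d]$ and decide ideal membership there (Gianni et al., 1988). We can therefore compute $I$ and test this condition. ∎

The proof of Theorem 1 needs a number $t$ that is both small and divisible by $p$, and no positive integer has these properties. To describe what happens on integer data, call an equation *purely exponential* if it has the form
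$$\sum_{i=1}^m c_i\prod_{j=1}^r b_{ij}^{\,k_j}=0,\tag{5}$$
with given integers $c_i$, given nonzero integers $b_{ij}$, and unknowns $k_1,\dots,k_r\in\mathbb N$.

**Theorem 3.** *Consider exact fitting with $\{+,\times\}$ and any number of observations.*

*(a) On data in $\mathbb N$, it is NP-complete.*

*(b) On data in $\mathbb Z$, it is Turing equivalent to the solvability of purely exponential equations.*

*Proof.* **(a)** For hardness we rescale the reduction of Virgolin and Pissis. Given an unbounded subset sum instance with positive weights $w_j$ and target $T\geq1$, take one observation with features $(T+1)w_j$ and label $(T+1)T$. Every monomial of degree at least two exceeds the label. The fits are therefore exactly the solutions of the instance.

For membership in NP, let $Y\ge1$ bound the labels. Every term of a fit has its vector of values in $\{0,\dots,Y\}^n$. If a variable has exponent greater than $\log_2Y$ in a term, it equals $1$ wherever that term is nonzero. We can thus cap all exponents at $\lfloor\log_2Y\rfloor+1$ without changing any value.

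If all labels are zero, one term suffices. Otherwise we use a theorem of Eisenbrand and Shmonin (2006): a nonnegative integer combination of vectors in $\mathbb Z^n$ of maximum norm at most $Y$ is such a combination of at most $2n\log_2(4nY)$ of them. Nonzero vectors have multiplicity at most $Y$ here. The resulting list of monomials and multiplicities is a certificate that can be checked in polynomial time.

**(b)** We first reduce fitting to Eq. (5). Let $J$ be the set of observations with no negative feature value. Call a nonconstant monomial *hidden* if it vanishes at every observation in $J$, and *visible* otherwise. A visible monomial is nonnegative on $J$ and at least $1$ somewhere on $J$. Hence a fit has at most $B=\sum_{i\in J}y_i$ visible terms.

Let $\Lambda\subseteq\mathbb Z^n$ consist of all finite sums, including the empty sum, of value vectors of hidden monomials. We show that $\Lambda$ is a group. For each $i\notin J$, choose a variable $x_{j(i)}$ with a negative value $-a_i$ at observation $i$, and put
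$$P=\prod_{i\notin J}(x_{j(i)}+a_i).$$
Then $P$ vanishes at the observations outside $J$, and $P-1$ has coefficients in $\mathbb N$. If $\mu$ is hidden, $\mu P$ vanishes at every observation. So $\mu(P-1)$ is a sum of hidden monomials with the same values as $-\mu$, as required.

The group $\Lambda$ is generated by the hidden monomials with all exponents at most $n$. Indeed, if $x_{j,i}$ is the value of $x_j$ at observation $i$, then $x_j\prod_i(x_j-x_{j,i})$ vanishes on the data. This relation lowers any larger exponent of $x_j$ without making it zero. Using the Smith normal form, we can therefore compute integer linear equations, and congruences modulo some $D\ge1$, that define $\Lambda$.

A fit with no visible terms exists exactly when $\mathbf y\in\Lambda$ and some hidden monomial $\mu$ exists, since adding $\mu P$ makes the formula nonempty. This is decidable. It remains to decide, for each $1\le b\le B$, whether there are visible monomials $\mu_1,\dots,\mu_b$ with
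$$\Big(y_i-\sum_{l=1}^b\mu_l(\mathbf x_i)\Big)_{i=1}^n\in\Lambda.\tag{6}$$

With $\varphi$ denoting Euler's function, $a^{k+\varphi(D)}\equiv a^k\pmod D$ for all integers $a$ and all $k\ge D$. Split each of the $bd$ unknown exponents into finitely many cases. It is either a fixed number below $D$, or $k_0+\varphi(D)k$ with fixed $D\le k_0<D+\varphi(D)$ and a new unknown $k\in\mathbb N$.

Each case determines which variables occur in each $\mu_l$, and hence whether it is visible. It also determines whether the congruences in Eq. (6) hold. After dropping identically zero summands, the remaining equations have the form of Eq. (5). So does the sum of their squares. Finitely many queries thus decide the instance.

Conversely, suppose that Eq. (5) is given. For $i=0,\dots,m$, take a variable $z_i$ and a tuple $X_i$ of $r$ variables. Write $\mathbf b_i=(b_{i1},\dots,b_{ir})$, and use the following observations, in which unlisted variables are zero:

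| Type | Feature values | Label |
|---|---|---|
| I | all variables equal $1$ | $m+1$ |
| II, for $0\le i\le m$ | $z_i=m+2,\ X_i=(1,\dots,1)$ | $m+2$ |
| III, for $1\le i\le m$ | $z_0=1,\ z_i=-1,\ X_0=X_i=\mathbf b_i$ | $0$ |
| IV | $z_i=c_i,\ X_i=\mathbf b_i$ for all $i\ge1$ | $0$ |

Type I forces a fit to have exactly $m+1$ terms. In type II, every term evaluates to zero or to a power of $m+2$. Terms of value $1$ cannot reach the label, so some term has value exactly $m+2$. In multi-index notation, that term is $z_iX_i^{\mathbf k_i}$ for some $\mathbf k_i\in\mathbb N^r$. These $m+1$ terms are distinct, so
$$f=\sum_{i=0}^m z_iX_i^{\mathbf k_i}.$$
Type III now gives $\mathbf b_i^{\mathbf k_0}=\mathbf b_i^{\mathbf k_i}$, and type IV gives $\sum_{i\ge1} c_i\mathbf b_i^{\mathbf k_i}=0$. Thus $\mathbf k_0$ solves Eq. (5). In the other direction, any solution $\mathbf k$ gives the fit $\sum_i z_iX_i^{\mathbf k}$. ∎

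## 5 Conclusion

Two observations, addition and multiplication suffice to make SR undecidable. The feature values can be fixed in advance, and even the existence of an optimal model cannot be decided. On positive rational data, no other set of arithmetic operations makes exact fitting undecidable.

These results concern exact fitting and exact optimization. Our hard instances can be fitted to any positive tolerance, and their number of features, though fixed, is large. We leave open how few features suffice, and whether exact fitting with $\{+,\times\}$ is decidable for a single rational observation.
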